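# Dominating Generalized "Self-Wiener" Denoising: Sharp Asymptotics of the Least Residual Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low signal-to-noise ratio, generalized "self-Wiener" (GSW) filtering with threshold $\lambda$ is characterized by its residual noise, that is, its mean-square error (MSE) at the zero signal. We consider $N$ coefficients in complex white Gaussian noise of known variance. We determine asymptotically the largest factor $G$ by which any estimator can reduce this residual without exceeding the MSE of GSW at any signal. As $\lambda\to\infty$, the answer depends on the expected number of false alarms, $\mu=Ne^{-\lambda^2}$. If $\mu\to0$, then $G\to e$ (4.34 dB), and a closed-form logistic rule approaches this limit. If $\mu\to\infty$, then $\log G\sim c_*\mu$ for an explicit constant $c_*\approx4.30$, approached by adding a single detection test. For every fixed $\lambda\ge2$, which includes the original self-Wiener rule, $G$ grows exponentially as $N\to\infty$, and we identify the exact exponent.

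## I. Introduction

Thresholding is a standard way to recover a sparse signal from noisy transform coefficients [3]. Raising the threshold lets less noise through, but destroys more coefficients of moderate size. It is therefore natural to ask how much of the noise passed by a given rule is needed to protect the signal.

Weiss [1] recently introduced generalized self-Wiener (GSW) filtering, which adds a tunable threshold $\lambda\ge2$ to the self-Wiener (SW) filter of Weiss and Nadler [2]. At high signal-to-noise ratio (SNR), its mean-square error (MSE) per coefficient is $\sigma^2(1+O(1/\mathsf{SNR}))$. At low SNR, it is the signal energy plus a residual $\rho_{\rm GSW}(\lambda)\sigma^2$.

These expansions leave open how far the residual can be lowered at no cost. Some improvement in MSE must exist, because discontinuous rules are inadmissible [4]. Improvements are known for multivariate preliminary-test estimators [5], and for hard thresholding on prescribed coefficient profiles [6]. The trade-off between the MSE at zero and the *worst-case* MSE goes back to Bickel [7], and the related sparse minimax risks are known to high order [8]–[10]. To our knowledge, no earlier work determines the least MSE at zero when the *entire* MSE function of a thresholding rule must be matched.

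We solve this problem asymptotically for GSW in complex Gaussian noise. Let $\mu=Ne^{-\lambda^2}$, where $N$ is the number of coefficients. The contributions are as follows.

- *A sharp factor of $e$:* As $\lambda\to\infty$, the best reduction by a componentwise rule tends to $e$. The same limit holds for all estimators if $\mu\to0$, as is the case for the choice $\lambda=1.1\sqrt{2\log N}$ of [1].
- *A transition at $\lambda^2=\log N$:* If $\lambda\to\infty$ and $\mu$ has a positive finite limit, joint processing gains a bounded factor strictly larger than $e$. If also $\mu\to\infty$, it gains $\exp\{(c_*+o(1))\mu\}$, and no more.
- *An exact exponent for each fixed threshold:* As $N\to\infty$, the best gain is exponential in $N$, with an exponent given by an information projection.

Several ingredients are classical. Logistic and related soft gains appear in speech enhancement [12], exponential weighting [13] and smooth thresholding [14]. Setting an estimate to zero after a test is Hodges' device. Our lower bound is a constrained risk inequality in the spirit of Brown and Low [11]. It uses sparse priors as in [3], in a detection regime of the kind studied by Ingster [15]. The fixed-threshold argument draws on the Chernoff–Stein lemma and on Csiszár's projection argument [16].

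Section II states the problem, Section III presents the estimators and results, and Section IV concludes. Complete proofs are in the appendices.

## II. Problem Formulation

We observe $\mathbf y=\mathbf x+\sigma\boldsymbol\xi\in\mathbb C^N$, where $\mathbf x$ is deterministic and $\sigma$ is known. After division by $\sigma$,
$$\mathbf z=\boldsymbol\eta+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_N).\tag{1}$$
An estimator is any measurable map $\delta:\mathbb C^N\to\mathbb C^N$. Its MSE is $R(\boldsymbol\eta,\delta)\triangleq\mathbb E\|\delta(\mathbf z)-\boldsymbol\eta\|^2$, and its *residual* is $\rho(\delta)\triangleq R(\mathbf 0,\delta)/N$. Scalar rules are applied to vectors componentwise.

The GSW rule with threshold $\lambda\ge2$ is
$$\delta_{\rm GSW}(z)=\frac z2\Big(1+\sqrt{1-4|z|^{-2}}\Big)\mathbf 1\{|z|>\lambda\}.\tag{2}$$
Its residual is the low-SNR constant of [1, Prop. 2]:
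$$\rho_{\rm GSW}(\lambda)=\frac{\lambda^2-1}{2}e^{-\lambda^2}+\frac12\int_{\lambda^2}^\infty\sqrt{t^2-4t}\,e^{-t}dt\ \sim\ \lambda^2e^{-\lambda^2}\quad(\lambda\to\infty).\tag{3}$$

We say that $\delta$ *dominates* GSW if $R(\boldsymbol\eta,\delta)\le R(\boldsymbol\eta,\delta_{\rm GSW})$ for all $\boldsymbol\eta\in\mathbb C^N$. Our object of study is
$$G_N(\lambda)\triangleq\sup\Big\{\frac{\rho_{\rm GSW}(\lambda)}{\rho(\delta)}:\ \delta\text{ dominates GSW}\Big\}.\tag{4}$$
Over componentwise estimators, the supremum equals $G_1(\lambda)$ for every $N$. Indeed, if $(\delta_1,\dots,\delta_N)$ dominates GSW, then constant signals and convexity show that the scalar rule $N^{-1}\sum_n\delta_n$ does too, with no larger residual.

The *saving* of a scalar rule is $|\eta|^2-R(\eta,\delta)$, its advantage over the zero estimate. We write $\Delta(a)$ for the saving of GSW at $|\eta|=a$. Finally, let
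$$u_n\triangleq|z_n|^2-\lambda^2,\qquad p_0\triangleq e^{-\lambda^2},\qquad \mu\triangleq Np_0.\tag{5}$$
Thus $\mu$ is the expected number of threshold crossings in pure noise.

## III. Estimators That Dominate GSW

### A. Definition and Intuition

For $s\in[1/2,1)$, define the *logistic rule*
$$\delta_s(z)\triangleq z\,h(|z|^2-\lambda^2),\qquad h(u)\triangleq\frac1{1+e^{s-u}}.\tag{6}$$
It smooths the jump of GSW and shifts it outward by $s$.

The factor $e$ arises as follows. In pure noise, $u$ has density proportional to $e^{-u}$. For large $\lambda$, replacing the jump by $h$ therefore multiplies the residual by $\int h^2e^{-u}du=e^{-s}$. For a coefficient with $|\eta|=\lambda$, the density of $u$ is locally flat, and the MSE changes in proportion to $\int[(1-h)^2-\mathbf 1\{u\le0\}]du=s-1$. Smoothing thus pays for a shift of up to one unit.

When false alarms are frequent, we first test whether there is enough signal to justify a nonzero estimate. Let
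$$c(q)\triangleq\frac{\pi}{q\sin\pi q}\Big(\frac q{1-q}\Big)^{1+q},\qquad c_*\triangleq\min_{0<q<1}c(q)\approx4.30.\tag{7}$$
The minimizer $q_*\approx0.31$ is the unique zero of the increasing function
$$(\log c)'(q)=\log\frac q{1-q}+\frac2{1-q}-\pi\cot\pi q.\tag{8}$$
Put $\kappa\triangleq(1+q_*)c_*$. For $M>0$, let
$$\ell(u)\triangleq\log\Big(1+\frac{q_*}{1-q_*}e^{u/(1+q_*)}\Big),\qquad\psi\triangleq\ell\,\mathbf 1\{u>-M\},\qquad J\triangleq\int\psi e^{-u}du.\tag{9}$$
For $\epsilon\in(0,1)$, the *gated logistic estimator* is
$$\delta_{1/2}(\mathbf z)\cdot\mathbf 1\Big\{\sum_{n}\psi(u_n)>(J+\kappa-4\epsilon)\mu\Big\}.\tag{10}$$
Both estimators take $O(N)$ operations.

### B. Asymptotic MSE Analysis

#### 1) Large thresholds

**Proposition 1 (Performance of the logistic rule).** *For each $s\in[1/2,1)$ there is $\lambda_0(s)$ such that, for all $\lambda\ge\lambda_0(s)$ and $\eta\in\mathbb C$,*
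$$R(\eta,\delta_{\rm GSW})-R(\eta,\delta_s)\ \ge\ \begin{cases}\lambda^2p_0/10,&|\eta|\le\lambda,\\ 1/(10|\eta|^2),&|\eta|>\lambda.\end{cases}\tag{11}$$
*Moreover,*
$$\rho(\delta_s)=e^{-\lambda^2-s}\log(1+e^{\lambda^2+s})\sim e^{-s}\rho_{\rm GSW}(\lambda)\quad(\lambda\to\infty).\tag{12}$$

*Proof sketch.* We compare both rules with hard thresholding. Up to slightly beyond the threshold, the logistic rule wins by an explicit integral. Further out, its exponentially small loss is absorbed by a loss of order $|\eta|^{-2}$ caused by the Wiener-like tail of GSW. See Appendix A. ∎

*Remark 1 (High SNR).* For fixed $\lambda$, inequalities (20) and (22) below give $R(\eta,\delta_{\rm GSW})\ge1+(1-o(1))|\eta|^{-2}$ and $R(\eta,\delta_s)=1+O(e^{-c|\eta|^2})$ for some $c>0$, as $|\eta|\to\infty$. The logistic rule therefore also removes the $O(1/\mathsf{SNR})$ term in [1, Prop. 1].

The main result describes what is possible with arbitrary estimators.

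**Proposition 2 (Optimal gain for large thresholds).** *Let $\lambda\to\infty$, with $N\ge1$ allowed to depend on $\lambda$.*

*(i) If $\mu\to0$, then $G_N(\lambda)\to e$.*

*(ii) If $\mu\to\mu_0\in(0,\infty)$, then $e<\liminf G_N(\lambda)\le\limsup G_N(\lambda)<\infty$.*

*(iii) If $\mu\to\infty$, then $\log G_N(\lambda)\sim c_*\mu$. For each $\epsilon\in(0,1)$ there is $M$ such that (10) eventually dominates GSW, with residual $O(e^{-(c_*-4\epsilon)\mu})\rho_{\rm GSW}(\lambda)$.*

*Proof sketch.* A dominating estimator must match GSW on average over sparse random signals whose amplitudes lie below the threshold. This gives one inequality that bounds $G_N$ in all three regimes (Appendix B). For the constructions, the margin (11) pays for the errors of the gate (Appendix C). ∎

In model (1), the choice $\lambda=1.1\sqrt{2\log N}$ gives $\mu=N^{-1.42}$. As $N\to\infty$, the low-SNR constant of [1] can then be lowered at no cost by $10\log_{10}e\approx4.34$ dB, and no joint processing does better. Taking $N=1$ in (i) gives the same limit for componentwise estimators, whatever the dimension.

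#### 2) Fixed thresholds

For a prior $\nu$ on $\mathbb C$ with finite second moment, let $P_\nu$ be the law of $\eta+\xi$ with $\eta\sim\nu$. Let $D(\nu)$ be its Kullback–Leibler divergence from $P_0=\mathcal{CN}(0,1)$.

**Proposition 3 (Optimal gain for a fixed threshold).** *For every fixed $\lambda\ge2$,*
$$\lim_{N\to\infty}\frac{\log G_N(\lambda)}N=\mathcal E(\lambda)\triangleq\inf\Big\{D(\nu):\int\Delta(|\eta|)\,d\nu\ge0\Big\}\in(0,\infty).\tag{13}$$
*Furthermore, $\mathcal E(\lambda)\sim c_*e^{-\lambda^2}$ as $\lambda\to\infty$.*

*Proof sketch.* A change of measure bounds $G_N$ from above. Convex duality supplies one test that detects every signal on which GSW beats the zero estimate. See Appendix D. ∎

The exponent measures the distance from pure noise to the nearest signal ensemble on which GSW is worth using.

*Remark 2 (Scope).* We give no numerical value for $\lambda_0(s)$, so (11) is not claimed at a particular threshold such as $\lambda=4.09$. The estimator behind Proposition 3 is not explicit. The gain $G_N$ refers to the all-zero signal, and not to the zero entries of a signal that also has strong entries. The real-valued model is not treated.

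## IV. Conclusion

For complex Gaussian noise, we have determined asymptotically how much of the residual noise of GSW can be removed without raising its MSE anywhere. With a large threshold and rare false alarms, the best factor tends to $e$, and logistic shrinkage approaches it. With many false alarms, the best factor is exponential in their expected number. We found the exact exponent both for growing thresholds and for each fixed threshold.

## Appendix A: Proof of Proposition 1

**Preliminaries.** Consider one coordinate, with $a=|\eta|$, $t=|z|^2$ and $u=t-\lambda^2$. The density of $t$ is $f_a(t)=e^{-t-a^2}I_0(2a\sqrt t)$. The conditional mean of $\Re(\eta^*z)/|z|$ given $t$ is
$$m=m_a(t)=a\,I_1(2a\sqrt t)/I_0(2a\sqrt t),$$
where the Bessel ratio $I_1/I_0$ increases from $0$ to $1$. For a rule with the phase of $z$ and modulus $d(t)$,
$$\text{saving}=\int(2md-d^2)f_a\,dt,\qquad\text{and}\qquad f_a'/f_a=m/\sqrt t-1.\tag{14}$$
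Since $m$ increases with $a$, the family $f_a$ has a monotone likelihood ratio.

Let $F_a=f_a(\lambda^2)$ and $p_a=\Pr(u>0)$. For $u>-\lambda^2$, write $f_a(\lambda^2+u)=F_a\,r(u)e^{-u}$. Then $r$ is nondecreasing and $r(0)=1$. It is log-concave, because $I_0(x)=\prod_k(1+x^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$. Hence
$$r(u)\le e^{\alpha_\lambda u},\qquad\alpha_\lambda\triangleq m_a(\lambda^2)/\lambda\in[0,a/\lambda].\tag{15}$$
Using also $e^{x/2}/3\le I_0(x)\le e^x$, we have
$$F_a\le\min\{p_a,e^{-(a-\lambda)^2}\},\qquad F_a\ge p_0/3\ \ (a\le\lambda),\qquad p_a\ge1/2\ \ (a\ge\lambda).\tag{16}$$
In addition, $\Delta(a)\le a^2p_a$.

To prove a statement uniformly over bounded $a/\lambda$, it suffices to check sequences with $\lambda\to\infty$ and $a/\lambda\to\alpha$. Put $b=1-\alpha$. Along such a sequence, for fixed $u$,
$$m/\lambda\to\alpha,\qquad r(u)\to e^{\alpha u},\qquad\lambda^{-2}\log F_a\to-b^2.\tag{17}$$
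If $\alpha<1$, dominated convergence and (15) give
$$p_a/F_a\to1/b,\qquad\Delta(a)/(\lambda^2F_a)\to(1-2b)/b.\tag{18}$$
We also use the beta integral
$$\int_{\mathbb R}\frac{e^{-ju}\,du}{1+\theta e^{-ku}}=\frac{\pi\theta^{-j/k}}{k\sin(\pi j/k)},\qquad0<j<k,\quad\theta>0.\tag{19}$$

Let $H=\mathbf 1\{u>0\}$. Denote the savings of the hard-thresholding rule $zH$ and of $\delta_s$ by $\Delta_H$ and $\Delta_s$.

**Step 1: GSW versus hard thresholding.** Above the threshold, GSW has modulus $\sqrt t-k$, where $k=2/(\sqrt t+\sqrt{t-4})$. Here $k^2\ge1/t$, and $k\sqrt t=1+k^2$ is decreasing and at most $2$. By (14), integration by parts and the Cauchy–Schwarz inequality, for every $\lambda\ge2$,
$$\Delta_H-\Delta=\int_{\lambda^2}^\infty\big(k^2f_a+2k\sqrt t\,f_a'\big)dt\ \ge\ \mathbb E[H/t]-4F_a\ \ge\ \frac{p_a^2}{a^2+1}-4F_a.\tag{20}$$
For $a\ge\lambda$, we have $p_a^2/(a^2+1)\ge1/(5a^2)$.

**Step 2: $a\le\lambda+\sqrt\lambda$.** Here $\alpha\in[0,1]$, and
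$$\frac{\Delta_s-\Delta_H}{\lambda^2F_a}=\int_{-\lambda^2}^\infty\frac{2m\sqrt t\,(h-H)-t(h^2-H)}{\lambda^2}\,re^{-u}du.$$
For $u<0$, the integrand is at least $-e^u$. For $u>0$ and $a\le3\lambda/2$, it is at least $-C(1+u)e^{-u/2}$, by (15). Fatou's lemma gives
$$\liminf\frac{\Delta_s-\Delta_H}{\lambda^2F_a}\ge A(\alpha)\triangleq\int_{\mathbb R}\big[2\alpha(h-H)-(h^2-H)\big]e^{-bu}du.\tag{21}$$
The identities $h^2e^{-u}=e^{-s}h'$ and $h^2=h-h'$ give $A(0)=1-e^{-s}$ and $A(1)=1-s$. For $0<\alpha<1$, the second identity and (19) give
$$A(\alpha)=\frac{(1-b)\pi e^{-bs}}{\sin\pi b}-\frac{1-2b}b\ \ge\ \frac{(1-b)(1-bs)-(1-2b)}b=1-s+bs.$$
Thus $A>0$ on $[0,1]$, and eventually $\Delta_s-\Delta_H\ge4F_a$ throughout this range. With (20), this proves (11) for $\lambda<a\le\lambda+\sqrt\lambda$.

Now let $a\le\lambda$. If $\alpha>0$, then $F_a/p_0\to\infty$ by (17), so $(\Delta_s-\Delta)/(\lambda^2p_0)\to\infty$. If $\alpha=0$, the lower limit of this ratio is at least $(1-e^{-1/2})/3>1/10$, by (16). This proves (11) for $a\le\lambda$.

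**Step 3: $a>\lambda+\sqrt\lambda$.** Put $j=a-\lambda$, so that $j^2\ge a/2$. If $|\xi|\le j/2$, then $u\ge j^2/4$. Since $1-h\le\min(1,e^{1-u})$,
$$\mathbb E(1-h)^2\le e^{-j^2/4}+e^{2-j^2/2}.\tag{22}$$
Also $\Pr(u\le0)\le e^{-j^2}$. By (14) and Cauchy–Schwarz,
$$\Delta_s-\Delta_H\ge-\lambda^2\Pr(u\le0)-2a\,\mathbb E[\sqrt t(1-h)]\ge-Ca^2e^{-a/16}.$$
Adding (20) and using $F_a\le e^{-a/2}$ proves (11) for large $\lambda$.

Finally, integration by parts gives
$$\rho(\delta_s)=p_0e^{-s}\int_0^\infty t\,h'(t-\lambda^2)dt=p_0e^{-s}\int_0^\infty[1-h(t-\lambda^2)]dt,$$
which is (12). ∎

## Appendix B: Proof of Proposition 2, Upper Bounds on the Gain

**Step 1: A constrained risk inequality.** Fix $q\in(0,1)$ and $\theta_0>0$. Set $\alpha=1/(1+q)$ and $a=\alpha\lambda$. Draw the entries of $\boldsymbol\eta$ independently from the prior $\nu$ that is uniform on $\{|\eta|=a\}$ with probability $\gamma$ and zero otherwise, where
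$$\frac{\gamma}{1-\gamma}=\frac{p_0}{\theta_0F_a}.$$
The likelihood ratio of one observation against pure noise is $L=(1-\gamma)(1+r/\theta_0)$.

Let $\delta$ dominate GSW. Fix $n$, and put $r=r(u_n)$ and $\Lambda=\prod_{j\ne n}L(z_j)$. The average saving of $\delta$ in coordinate $n$ satisfies
$$\mathbb E_\nu\big[2\Re(\eta_n^*\delta_n)-|\delta_n|^2\big]\le\frac{1-\gamma}{\theta_0}\,\mathbb E_0\Big[\Lambda\big(2ar|\delta_n|-(\theta_0+r)|\delta_n|^2\big)\Big].$$
The average saving of GSW equals $\frac{1-\gamma}{\theta_0}[p_0\Delta(a)/F_a-\theta_0\rho_{\rm GSW}]$. For any $\theta_1>0$ and real $y$, completing the square gives
$$\Lambda\big(2ary-(\theta_0+r)y^2\big)\le\theta_1y^2+\frac{a^2r^2\Lambda}{\theta_0+\theta_1/\Lambda+r}.$$
Apply this with $y=|\delta_n|$, average over $n$, and use the independence of $\Lambda$ and $z_n$. Domination then yields
$$\frac{\theta_1\rho(\delta)}{\lambda^2p_0}\ge\frac{\Delta(a)}{\lambda^2F_a}-\frac{\theta_0\rho_{\rm GSW}}{\lambda^2p_0}-\mathbb E_\nu\,\varphi_\lambda\Big(\theta_0+\frac{\theta_1}\Lambda\Big),\tag{23}$$
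where $\varphi_\lambda(\theta)\triangleq\alpha^2\int_{-\lambda^2}^\infty r^2e^{-u}/(\theta+r)\,du$.

The function $\varphi_\lambda$ is decreasing. Since $1/2<\alpha<1$, dominated convergence, (15) and (19) give
$$\varphi_\lambda(\theta)\to\varphi(\theta)\triangleq\frac{\pi\theta^{-q}}{(1+q)\sin\pi q}.$$
Now use (3) and (18). For any fixed $B>0$, and any $\theta_1$ that may vary with $\lambda$ and $N$,
$$\liminf\frac{\theta_1}{G_N}\ge\frac{1-q}q-\theta_0-\varphi(B)-\varphi(\theta_0)\limsup\Pr\nolimits_\nu\Big(\theta_0+\frac{\theta_1}\Lambda<B\Big).\tag{24}$$

**Step 2: The size of $\Lambda$.** Let $\chi(L)=L\log L-L+1$, so that $\mathbb E_\nu\log L=\mathbb E_0\chi(L)$. Since $1-\gamma\le L\le1+r/\theta_0$, both $\chi(L)$ and $L\log^2L$ are at most $C(\gamma^2+\min\{r^2,r^{1+q/2}\})$. Moreover, $\gamma^2=o(p_0)$ by (17), because $b<1/2$.

As $2\alpha>1>\alpha(1+q/2)$, dominated convergence gives $\mathbb E_\nu\log^2L=O(p_0)$ and
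$$\frac{\mathbb E_\nu\log L}{p_0}\to\int_{\mathbb R}\chi\Big(1+\frac{e^{\alpha u}}{\theta_0}\Big)e^{-u}du=\frac{\pi\theta_0^{-1-q}}{q\sin\pi q}\triangleq d_0.$$
The integral is evaluated by integrating by parts twice and applying (19). Hence
$$\mathbb E_\nu\log\Lambda=(N-1)p_0(d_0+o(1)),\qquad\operatorname{Var}_\nu\log\Lambda=O(\mu).\tag{25}$$

**Step 3: The three regimes.** If $\mu\to0$, then $\Lambda\to1$ in probability. Take $\theta_1=B=e$ in (24), and then let $\theta_0\downarrow0$:
$$\liminf\frac e{G_N}\ge\frac{1-q}q-\frac{\pi e^{-q}}{(1+q)\sin\pi q}=1+O(q).$$
Letting $q\downarrow0$ gives $\limsup G_N\le e$.

In the other regimes, take $q=q_*$ and $\theta_0<(1-q)/q$. Choose $B$ so large that $\theta_0+\varphi(B)<(1-q)/q$.

If $\mu$ is bounded, then $\Lambda$ is tight. A large constant $\theta_1$ makes the right side of (24) positive, so $\limsup G_N<\infty$.

If $\mu\to\infty$, take $\theta_1=e^{(d_0+\epsilon)\mu}$. By (25) and Chebyshev's inequality, the probability in (24) tends to zero, so $G_N=O(\theta_1)$. Letting $\epsilon\downarrow0$ and $\theta_0\uparrow(1-q_*)/q_*$ gives $\limsup\mu^{-1}\log G_N\le c_*$. ∎

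## Appendix C: Proof of Proposition 2, Constructions

Proposition 1 gives $\liminf G_N\ge e$, which completes (i). Assume from now on that $\lambda\ge\lambda_0(s)$.

**Step 1: The cost of a gate.** For a fixed signal, let $a_n=|\eta_n|$ and
$$S=\|\boldsymbol\eta\|^2-\|\delta_s(\mathbf z)-\boldsymbol\eta\|^2,\qquad\Sigma=\sum_n\Delta(a_n),\qquad\Gamma=\mathbb ES-\Sigma.$$
Thus $\Gamma$ is the total margin of $\delta_s$ over GSW. Setting the estimate to zero on an event $\mathcal C$ adds $\mathbb E[S\mathbf 1_{\mathcal C}]$ to its MSE. The resulting estimator dominates GSW if, for every signal,
$$\mathbb E[S\mathbf 1_{\mathcal C}]\le\Gamma.\tag{26}$$
Put $v(a)=p_a\max\{1,a^2/\lambda^2\}$ and $V=\sum_nv(a_n)$. Then $V\ge\mu$ and $\Sigma\le\lambda^2V$. We need three estimates, whose constants do not depend on $s$.

*The margin.* We claim that
$$\Gamma\ge\frac{\lambda^2\mu}{40(1+V)}\ \text{ always},\qquad\Gamma\ge\frac{\lambda^2\mu}{20}\ \text{ if }V<N/4.\tag{27}$$
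If at least half of the $a_n$ are at most $\lambda$, then (11) gives $\Gamma\ge\lambda^2\mu/20$. Otherwise $V\ge N/4$, and every $a_n>\lambda$ satisfies $a_n^2\le2\lambda^2V$. In that case (11) gives $\Gamma\ge N/(40\lambda^2V)$, and $N\ge\lambda^4\mu$ proves the claim.

*The fluctuation.* Let $g$ be one coordinate's contribution to $S$. We show that $\operatorname{Var}g\le C\lambda^4p_a$. For $a>\lambda$, this follows from $|\delta_s-z|\le2\lambda$ and $p_a\ge1/2$.

For $a\le\lambda$, use $|g|\le(\lambda^2+2t)h$. The range $u\le0$ contributes at most $9\lambda^4F_a$ to $\mathbb Eg^2$. The range $u>0$ contributes at most $9p_a\mathbb E[t^2\mid u>0]$. By the monotone likelihood ratio, this conditional moment is largest at $a=\lambda$, where it is $O(\lambda^4)$.

Cauchy–Schwarz now gives
$$\mathbb E[S\mathbf 1_{\mathcal C}]\le(\Gamma+\Sigma)\Pr(\mathcal C)+C\lambda^2\sqrt{V\Pr(\mathcal C)}.\tag{28}$$

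*Detection of strong signals.* With $W=\sum_n(1+u_n)\mathbf 1\{u_n>0\}$,
$$\mathbb Ee^{-W}\le e^{-V/8}.\tag{29}$$
Indeed, a coordinate with $a\le2\lambda$ contributes a factor at most $1-p_a/2\le e^{-v(a)/8}$. A coordinate with $a>2\lambda$ contributes at most $\mathbb Ee^{-u}=\frac12e^{\lambda^2-a^2/2}\le e^{-v(a)}$.

**Step 2: Part (ii).** Take $\mathcal C=\{W=0\}$ and consider $(1-\tau\mathbf 1_{\mathcal C})\delta_s$, with $0<\tau<1$. By convexity, its MSE exceeds that of $\delta_s$ by at most $\tau\mathbb E[S\mathbf 1_{\mathcal C}]$. By (27)–(29),
$$\mathbb E[S\mathbf 1_{\mathcal C}]\le\Gamma+\lambda^2\big(Ve^{-V/8}+C\sqrt Ve^{-V/16}\big)\le(1+C'/\mu)\Gamma.$$
The estimator therefore eventually dominates GSW for some $\tau>0$ that depends only on $\mu_0$.

The range $u\le0$ carries an asymptotic fraction $h(0)>1/4$ of $\rho(\delta_s)$. In pure noise, the other coordinates all stay below the threshold with probability tending to $e^{-\mu_0}$. Hence
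$$\liminf G_N\ge\frac{e^s}{1-\tau e^{-\mu_0}/4}.$$
Letting $s\uparrow1$ completes (ii).

**Step 3: A tangent inequality.** For (iii), fix $s=1/2$ and $\epsilon\in(0,1)$. Constants may now depend on $\epsilon$. Let $w=q_*/(1-q_*)$. For $0<b\le1/2$ and $y=(1+q_*)b$, integration by parts and (19) give
$$b\int_{\mathbb R}\ell e^{-bu}du=\omega(y)\triangleq\frac{\pi w^y}{\sin\pi y}.$$
The function $\omega$ is log-convex on $(0,1)$, and hence convex. By (7) and (8), $\omega(q_*)=(1-q_*)c_*$ and $\omega'(q_*)=-2c_*$. Its tangent at $q_*$ yields
$$b\int_{\mathbb R}\ell e^{-bu}du\ge\kappa(1-2b).\tag{30}$$

Put $\psi_K=\min(\psi,K)$. We can fix $M$ and $K\ge4\kappa$ such that
$$b\int\psi_Ke^{-bu}du\ge(\kappa-\epsilon)(1-2b)\quad(0<b<1),\qquad\int\psi_Ke^{-u}du\ge J-\epsilon.\tag{31}$$
The first inequality is trivial for $b>1/2$. Its left side extends continuously to $b=0$ with value $K$, and increases with $M$ and $K$. By (30), its limit strictly exceeds the right side at each $b\in[0,1/2]$. Compactness gives finite $M$ and $K$, and enlarging $K$ gives the second inequality.

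Note also that $\psi\ge c_0(1+u)\mathbf 1\{u>0\}$ for some $c_0>0$.

**Step 4: The mean of the test statistic.** For each coordinate we construct a variable $Y\le\psi(u)$ such that, uniformly in $a$,
$$\mathbb EY\ge(J+\kappa-2\epsilon)p_0+(\kappa-\epsilon)\frac{\Delta(a)}{\lambda^2}-o(v(a)),\qquad\operatorname{Var}Y=O(v(a)).\tag{32}$$

For $a>2\lambda$, take $Y=K(a/\lambda)^2\mathbf 1\{|\xi|\le a/4\}$. On this event $u\ge5a^2/16$, so $Y\le\psi$ for large $\lambda$. We have $\mathbb EY\ge2\kappa a^2/\lambda^2$ and $\operatorname{Var}Y\le K^2a^4e^{-a^2/16}=O(1)$, which give (32).

For $a\le2\lambda$, take $Y=\psi_K(u)$. The variance bound follows from $\Pr(u>-M)\le(1+e^M)p_a$. By (31), it remains to show that
$$\mathbb E_a\psi_K-\mathbb E_0\psi_K\ge(\kappa-\epsilon)\big(p_0+\Delta(a)/\lambda^2\big)-o(p_a).$$
We check this along sequences with $a/\lambda\to\alpha\in[0,2]$. When $\alpha>0$, (16) and (17) give $p_0=o(p_a)$.

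- If $\alpha=0$, the left side is nonnegative because $\psi_K$ is nondecreasing. By (18), $p_0+\Delta/\lambda^2=p_0-(1+o(1))p_a\le o(p_a)$.
- If $0<\alpha<1$, divide by $p_a$. By (17) and (18), the limit is the first inequality in (31).
- If $\alpha\ge1$, Fatou's lemma gives $p_a/F_a\to\infty$, while $\Pr(0<u<U)=O(F_a)$ for each fixed $U$. Thus $\liminf\mathbb E_a\psi_K/p_a\ge K\ge4\kappa$, whereas $\Delta/\lambda^2\le4p_a$.

**Step 5: Domination.** Let $\mathcal C$ be the event that the indicator in (10) vanishes. Then $\mathcal C\subset\{W\le C_1\mu\}$ for a constant $C_1$.

If $V>16C_1\mu$, then (29) gives $\Pr(\mathcal C)\le e^{-V/16}$. Since $V\ge\mu\to\infty$, (27) and (28) imply (26).

If $V\le16C_1\mu$, then eventually $V<N/4$, so $\Gamma\ge\lambda^2\mu/20$. The last term of (28) is $o(\lambda^2\mu)$. There are two cases.

- If $\Sigma\le-\epsilon\lambda^2\mu/\kappa$, the first term of (28) is at most $(\Gamma+\Sigma)_+\le\Gamma-\min\{1/20,\epsilon/\kappa\}\lambda^2\mu$.
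- Otherwise, (32) shows that $\sum_nY_n$ has mean at least $(J+\kappa-3\epsilon-o(1))\mu$ and variance $O(\mu)$. Thus $\Pr(\mathcal C)=O(1/\mu)$. Since $\Sigma\le16C_1\lambda^2\mu$, the first term of (28) is at most $o(\Gamma)$.

All these bounds are uniform in the signal, so (26) eventually holds for every $\boldsymbol\eta$.

**Step 6: The residual.** Integration by parts gives $\int(e^\ell-1-\ell)e^{-u}du=w\,\omega(q_*)=q_*c_*$. Hence $\mathbb E_0e^\psi\le\exp\{p_0(J+q_*c_*)\}$. By exponential Markov bounding of the indicator, the residual of (10) is at most
$$e^{-(J+\kappa-4\epsilon)\mu}\,(\mathbb E_0e^\psi)^{N-1}\,\mathbb E_0[th^2e^\psi]=O(\lambda^2p_0)\,e^{-(c_*-4\epsilon)\mu}.$$
Here we used $\kappa=(1+q_*)c_*$ and $\int(1+|u|)h^2e^{\ell-u}du<\infty$. Together with Appendix B, this proves (iii). ∎

## Appendix D: Proof of Proposition 3

Fix $\lambda\ge2$. The scalar MSE $R_{\rm GSW}(\eta)$ is bounded and continuous. Write $m_2(\nu)$ for the second moment of $\nu$, and $\bar\Delta(\nu)=\int\Delta\,d\nu$. A distant point mass has $\bar\Delta>0$, so $\mathcal E<\infty$.

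**Step 1: Upper bound on the gain.** Take $\nu$ with $\bar\Delta(\nu)>0$, and draw the signal entries independently from $\nu$. Let $\mathcal B$ be the event that the likelihood ratio of $\mathbf z$ against pure noise is at most $e^{N(D(\nu)+\epsilon)}$. By the law of large numbers, $\Pr_\nu(\mathcal B)\to1$.

Bound the realized saving by $\|\boldsymbol\eta\|^2$ off $\mathcal B$, and by $2\|\boldsymbol\eta\|\|\delta\|$ on $\mathcal B$. For a dominating $\delta$, Cauchy–Schwarz gives
$$\bar\Delta(\nu)\le\mathbb E_\nu[|\eta_1|^2\mathbf 1_{\mathcal B^c}]+2\sqrt{m_2(\nu)\,e^{N(D(\nu)+\epsilon)}\rho(\delta)}.$$
The first term tends to zero, so $\limsup N^{-1}\log G_N\le D(\nu)$. Mixing in a small distant point mass, and using convexity of $D$, extends this to $\bar\Delta(\nu)=0$. Thus $\limsup N^{-1}\log G_N\le\mathcal E$.

**Step 2: A scalar rule with a margin.** Under squared error, every admissible estimator of a normal mean agrees almost everywhere with a generalized Bayes rule, and hence with a continuous function [4]. GSW has a jump, so it is dominated by a rule that differs from it on a set of positive measure. By strict convexity, their midpoint $\delta'$ has strictly smaller MSE than GSW everywhere.

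For $\eta$ in a bounded set, the densities of $z$ are bounded by a constant times the sum of four fixed Gaussian densities, centered at the corners of an enclosing square. Consequently, a rule with everywhere finite MSE has continuous MSE, and its loss is uniformly integrable over bounded sets of $\eta$.

By (20), $R_{\rm GSW}(\eta)\ge1+1/(2|\eta|^2)$ for large $|\eta|$. Let $\tilde\delta=(1-\tau)\delta'+\tau z$. For small $\tau>0$, convexity and compactness give $c_1>0$ such that
$$R_{\rm GSW}(\eta)-R(\eta,\tilde\delta)\ge\frac{c_1}{1+|\eta|^2}\qquad\text{for all }\eta.\tag{33}$$

**Step 3: The test statistic.** We have $D(\nu)=m_2(\nu)-I(\nu)$, where $I$ is the mutual information between $\eta$ and $z$. Also $0\le I\le\log(1+m_2)$, with equality on the right for centered circular Gaussian priors.

The functional $I$ is weakly continuous on sets of bounded $m_2$. Indeed, the output densities $f$ converge pointwise, and $0\le-f\log f\le|z|f+e^{-|z|}$ controls the entropy integral and its tails uniformly.

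Suppose that $D(\nu_k)\to0$. Then $m_2(\nu_k)$ is bounded, and $\nu_k$ converges weakly to the point mass at zero. Hence $I(\nu_k)\to0$, $m_2(\nu_k)\to0$ and $\bar\Delta(\nu_k)\to-\rho_{\rm GSW}<0$. This proves $\mathcal E>0$.

The problem in (13) is convex and has a strictly feasible point. Lagrange duality [17, Ch. 8] therefore gives $\beta\ge0$ such that
$$\mathcal E=\inf_\nu\{D-\beta\bar\Delta\}=\inf_\nu\Big\{(1-\beta)m_2-I+\beta\int R_{\rm GSW}\,d\nu\Big\}.\tag{34}$$
Here $\beta>0$ because $\mathcal E>0$, and Gaussian priors of large variance force $\beta<1$. Minimizing sequences thus have bounded $m_2$, and a weak limit $\nu$ attains the infimum. By convexity, we may take $\nu$ rotation invariant.

Let $\zeta=\log(dP_\nu/dP_0)$. This function is convex and radial, with $\zeta(0)\le\zeta(z)\le|z|^2$. It follows that $|\nabla\zeta(z)|\le C(1+|z|)$.

The one-sided derivative of $D$ at $\nu$, toward the point mass at $\eta$, is $\mathbb E_\eta\zeta-D(\nu)$. This follows by monotone convergence of the difference quotients of $y\log y$. Optimality in (34) and the gradient bound give, for all $\eta$,
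$$\mathbb E_\eta\zeta\ge\mathcal E+\beta\Delta(|\eta|),\qquad\mathbb E_\eta|\zeta(z)-\zeta(\eta)|^2\le C(1+|\eta|^2).\tag{35}$$
These two bounds imply $\zeta(z)\ge\beta|z|^2/2-C$.

**Step 4: The estimator.** Use $\tilde\delta(\mathbf z)$, set to zero on
$$\mathcal C=\Big\{\sum_n\zeta(z_n)\le N(\mathcal E-2\epsilon)\Big\}.$$
Since $\mathbb E_0e^\zeta=1$, its residual is at most $e^{-N(\mathcal E-2\epsilon)}\mathbb E_\nu|\tilde\delta|^2$, and the last expectation is finite. It remains to verify (26), with $S$ and $\Gamma$ now defined from $\tilde\delta$. The lower bound on $\zeta$ gives $\mathcal C\subset\{\|\mathbf z\|^2\le C_2N\}$ for some $C_2>0$.

If $\|\boldsymbol\eta\|^2>4C_2N$, then
$$\Pr(\mathcal C)\le e^{C_2N}\,\mathbb Ee^{-\|\mathbf z\|^2}\le e^{-\|\boldsymbol\eta\|^2/4}.$$
Since $S\le\|\boldsymbol\eta\|^2$ and $\Gamma\ge c_1/(1+\|\boldsymbol\eta\|^2)$, (26) holds for large $N$.

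Now suppose $\|\boldsymbol\eta\|^2\le4C_2N$. Jensen's inequality and (33) give $\Gamma\ge c_2N$ for some $c_2>0$. Moreover, $\mathbb E|S-\mathbb ES|=o(N)$ uniformly. To see this, note that at most $4C_2N/B^2$ coordinates have $|\eta_n|>B$, and each has bounded mean loss. The remaining losses are independent and uniformly integrable, so the $L^1$ law of large numbers applies. Then let $B\to\infty$. It follows that
$$\mathbb E[S\mathbf 1_{\mathcal C}]\le(\Gamma+\Sigma)\Pr(\mathcal C)+o(N).$$

If $\Sigma\le-\epsilon N$, the right side is at most $\Gamma-\min\{c_2,\epsilon\}N+o(N)$. Otherwise, (35) shows that $\sum_n\zeta(z_n)$ has mean at least $N(\mathcal E-\epsilon)$ and variance $O(N)$. Then $\Pr(\mathcal C)=O(1/N)$, while $\Sigma\le4C_2N$. In both cases (26) holds for large $N$, uniformly in the signal. Letting $\epsilon\downarrow0$ proves (13).

Finally, choose $N=N(\lambda)$ so large that $\mu\ge\lambda$ and $\log G_N/(N\mathcal E)$ is within $1/\lambda$ of $1$. Proposition 2(iii) then gives $\mathcal E(\lambda)\sim c_*e^{-\lambda^2}$. ∎
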